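\documentclass{article}
\usepackage[a4paper, margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{result}{Result}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xstar}{x^\star}
\newcommand{\etastar}{\eta^\star}
\newcommand{\lstar}{\lambda^\star}
\newcommand{\uq}{\underline{q}}
\newcommand{\um}{\underline{m}}
\newcommand{\tf}{\tilde f}
\allowdisplaybreaks

\begin{document}

\title{Sharp Dimension-Free Overshoot Bounds\\for Control-Based Lagrangian Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far a control-based Lagrangian flow can move away from the optimizer before converging. We consider equality-constrained problems whose objective is strongly convex in coordinates on the constraint manifold, with coordinate distortion at most $D$. For every achievable decay rate, we compute the exact dimension-free overshoot constant of the zero dynamics in terms of $D$ and of the normalized initial objective gap $E$. It lies between $0.88E^\alpha$ and $1.1E^\alpha$, where $\alpha=(D-1)^2/(2D^2+2)$. The matching examples need one linear constraint and dimension of order $\ln^2E$, and no control of the multipliers reduces their overshoot. Under additional Lipschitz conditions, the exponent $\alpha$ is also sharp for feedback linearization and for suitably tuned proportional-integral control. For smooth objectives that are only convex in the coordinates, the worst-case dimension-free objective gap of the zero dynamics has order $t^{-2D/(D^2+1)}$.
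\end{abstract}

\section{Introduction}\label{sec:IN}
Continuous-time algorithms for constrained optimization are usually certified by a bound of the form $\norm{x(t)-\xstar}\le ce^{-\rho t}\norm{x(0)-\xstar}$. The rate $\rho$ describes the tail of the trajectory. The overshoot constant $c$ describes the region that it may visit, and hence the region on which the model must be valid.

One way to design such algorithms is to treat the Lagrange multipliers as control inputs. Proportional-integral (PI) and feedback linearization (FL) controllers are introduced in~\cite{cmo}. FL is analyzed on non-convex problems in~\cite{zhang} and extended to networks in~\cite{ren}. Pirrera et al.~\cite{pirrera} state global exponential stability of the zero dynamics, and of the FL and PI dynamics, when the objective is strongly convex in suitable coordinates $\eta$ on the constraint manifold. A similar property is studied as hidden convexity in~\cite{fatkhullin}.

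In these coordinates, the zero dynamics reads $\dot\eta=-Q\nabla\tf(\eta)$, where $\tf$ is $\rho_\eta$-strongly convex and $Q\succeq\uq I$ depends on the state. The proofs of~\cite[Theorems~2 and~3]{pirrera} use the inequality
\begin{equation}\label{eq:false}
(\eta-\etastar)^\top Q\nabla\tf(\eta)\ge\uq\rho_\eta\norm{\eta-\etastar}^2,
\end{equation}
which would give the zero dynamics the constant $c=1$. However, \eqref{eq:false} fails in general, since the symmetric part of a product of positive definite matrices can be indefinite~\cite{strang}. Polyak's argument~\cite{polyak} remains valid and gives $c=\sqrt\kappa$ when $\tf$ has condition number $\kappa$. We know of no earlier dimension-free bound with a smaller exponent. The closest lower bounds that we know concern path length: under the Polyak--{\L}ojasiewicz inequality, its worst case is placed in~\cite{gupta} between $\kappa^{1/4}$, up to logarithms, and $\sqrt\kappa$.

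This work finds the optimal constant. Suppose that $Q\preceq D^2\uq I$, and let
\begin{equation}\label{eq:alpha}
\alpha\doteq\frac{(D-1)^2}{2(D^2+1)}\in\Bigl(0,\frac12\Bigr),\qquad
E(\eta)\doteq\frac{2\bigl(\tf(\eta)-\tf(\etastar)\bigr)}{\rho_\eta\norm{\eta-\etastar}^2}\ge1,
\end{equation}
with $E(\etastar)\doteq1$. Over all problems, all dimensions, and all initial points with $E(\eta(0))\le E$, we prove that
\begin{equation}\label{eq:peak}
\sup\ \sup_{t\ge0}\frac{\norm{\eta(t)-\etastar}}{\norm{\eta(0)-\etastar}}
=\left(\frac{(D^2+1)E+2D}{(D+1)^2}\right)^{\alpha}.
\end{equation}
More generally, we obtain the exact constant for every rate between $0$ and $\uq\rho_\eta$. In terms of $\kappa$, the optimal constant lies between $0.1\kappa^\alpha$ and $1.1\kappa^\alpha$. Thus $\sqrt\kappa$ never has the right exponent; for $D=2$, the correct order is $\kappa^{1/10}$. On the other hand, for every $D>1$, the overshoot cannot be bounded using only the constants in the assumptions of~\cite{pirrera}. If $Q$ has no upper bound, as is allowed in~\cite[Theorem~1]{pirrera}, global exponential stability of the zero dynamics can fail altogether.

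Our examples prescribe a trajectory first and fit a convex function to it afterwards, as is done for Euclidean gradient flows in~\cite{durand}. Their non-quadratic part is conical, a profile that is also extremal for the heavy-ball flow~\cite{heavy}. To produce the coordinates, we use the spiral perturbations of Nash~\cite{nash}.

\subsubsection*{Outline}
Section~\ref{sec:PS} fixes the setting. Section~\ref{sec:ZD} bounds the overshoot of the zero dynamics, and Section~\ref{sec:LB} constructs matching problems. Section~\ref{sec:FLPI} treats the FL and PI dynamics. Section~\ref{sec:FC} discusses the convex case and the scope of the results. Section~\ref{sec:EX} gives two explicit examples, and Section~\ref{sec:CON} summarizes.

\subsubsection*{Notation}
The symbol $\norm{\cdot}$ stands for the Euclidean norm and the associated operator norm. The Jacobian matrix of a map $h$ is $J_h$. Smooth means $C^\infty$. Dots denote derivatives in time, and primes denote derivatives in a curve parameter.

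\section{Problem statement and Background}\label{sec:PS}
For smooth $f:\R^n\to\R$ and $h:\R^n\to\R^m$, the problem of minimizing $f(x)$ subject to $h(x)=0$ is associated in~\cite{cmo} with the plant
\begin{equation}\label{eq:plant}
\dot x=-\nabla f(x)-J_h(x)^\top\lambda,\qquad y=h(x),
\end{equation}
whose input is $\lambda$. Let $d\doteq n-m$. The first two assumptions describe the setting of~\cite{pirrera}.

\begin{assumption}\label{ass:coord}
There are a smooth map $q:\R^n\to\R^d$ and constants $\um,\uq>0$ such that $\Phi=(h,q)$ is a diffeomorphism of $\R^n$ and, at every point,
\[
J_qJ_h^\top=0,\qquad H\doteq J_hJ_h^\top\succeq\um I,\qquad Q\doteq J_qJ_q^\top\succeq\uq I.
\]
\end{assumption}

\begin{assumption}\label{ass:cvx}
The function $\tf(\eta)\doteq f(\Phi^{-1}(0,\eta))$ is $\rho_\eta$-strongly convex, with $\rho_\eta>0$.
\end{assumption}

We write $\etastar$ for the minimizer of $\tf$, $\xstar=\Phi^{-1}(0,\etastar)$ for the optimizer, and $\lstar$ for its multiplier. The third assumption quantifies the distortion of the coordinates. It holds whenever $\Phi$ is Lipschitz, as required in~\cite[Assumption~4]{pirrera}.

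\begin{assumption}\label{ass:dist}
There is $D>1$ such that $Q\preceq D^2\uq I$ on the feasible set.
\end{assumption}

Since $J_qJ_h^\top=0$, the variable $\eta=q(x)$ satisfies $\dot\eta=-J_q\nabla f$. Setting $y=0$ and applying the chain rule gives the zero dynamics
\begin{equation}\label{eq:zd}
\dot\eta=-Q\nabla\tf(\eta),
\end{equation}
where $Q$ is evaluated at $\Phi^{-1}(0,\eta)$. Its solutions are global because $\tf$ is coercive and nonincreasing along them. The inequality $\norm{\nabla\tf}^2\ge2\rho_\eta(\tf-\tf(\etastar))$ yields the classical estimate.

\begin{result}[Polyak's argument~\cite{polyak}]\label{res:PL}
Under Assumptions~\ref{ass:coord} and~\ref{ass:cvx}, every solution of~\eqref{eq:zd} satisfies
$\norm{\eta(t)-\etastar}\le E(\eta(0))^{1/2}e^{-\uq\rho_\eta t}\norm{\eta(0)-\etastar}$.
\end{result}

If $\nabla\tf$ is $\kappa\rho_\eta$-Lipschitz, then $E(\eta)\le\kappa$ everywhere. The example $\tf=\rho_\eta\norm{\eta}^2/2$, $Q=\uq I$ rules out rates above $\uq\rho_\eta$. We therefore seek the best constant for each rate $\gamma\uq\rho_\eta$ with $\gamma\in[0,1]$.

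\section{Overshoot analysis of the zero dynamics}\label{sec:ZD}
For $u\ge1$, let $\beta=\beta(u)$ be the larger root of
\begin{equation}\label{eq:beta}
(D-1)^2\beta^2-D(u+1)\beta+\gamma(u+2\beta)=0,
\end{equation}
and define
\begin{equation}\label{eq:Gamma}
\Gamma_\gamma(E,D)\doteq\exp\int_1^E\frac{du}{2\bigl(u+2\beta(u)\bigr)}.
\end{equation}
Solving~\eqref{eq:beta} gives $\beta=as/(D-1)$, where
\begin{equation}\label{eq:aBS}
a\doteq\frac{u+1}2,\qquad B\doteq\frac{D-\gamma/a}{D-1},\qquad
S\doteq\sqrt{B^2-\gamma+\gamma(1-1/a)^2},\qquad s\doteq B+S.
\end{equation}

\begin{lemma}[Properties of $\Gamma_\gamma$]\label{lem:Gamma}
The quantity $s$ is real, nondecreasing in $u$, and nonincreasing in $\gamma$, and
\begin{equation}\label{eq:Sbounds}
1-1/a\le S\le s-1\le2S.
\end{equation}
Moreover, $\Gamma_0(E,D)$ equals the right-hand side of~\eqref{eq:peak}, and
\begin{equation}\label{eq:Gbounds}
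0.88E^\alpha\le\Gamma_0(E,D)\le\Gamma_\gamma(E,D)\le\Gamma_1(E,D)\le1.1E^\alpha.
\end{equation}
\end{lemma}

\begin{proof}
Since $B\ge1$, we have $S^2\ge(1-1/a)^2$ and $S^2\ge B^2-1\ge(B-1)^2$, which proves~\eqref{eq:Sbounds}. Both $B$ and $S$ have the stated monotonicity, so $\Gamma_\gamma$ is nondecreasing in $\gamma$.

For $\gamma=0$, we have $\beta=D(u+1)/(D-1)^2$, and integration gives the formula in~\eqref{eq:peak}. Hence $\Gamma_0\ge(2-2\alpha)^{-\alpha}E^\alpha\ge e^{-\alpha(1-2\alpha)}E^\alpha\ge e^{-1/8}E^\alpha$.

For $\gamma=1$, the left-hand side of~\eqref{eq:beta}, evaluated at $(Du-1)/(D-1)^2$, equals $(1-u)/(D-1)\le0$. Thus $\beta\ge(Du-1)/(D-1)^2$, and integration gives $\Gamma_1\le\bigl(\frac{D^2+1}{D^2-1}E\bigr)^\alpha$. Finally, $\frac{D^2-1}{D^2+1}=2\sqrt{\alpha(1-\alpha)}\ge\sqrt{2\alpha}$ and $(2\alpha)^{-\alpha/2}\le e^{1/(4e)}<1.1$.
\end{proof}

The next inequality takes the place of~\eqref{eq:false}.

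\begin{lemma}\label{lem:key}
If $I\preceq Q\preceq D^2I$, then, for all $g,\eta\in\R^d$ and $\beta\in\R$,
\begin{equation}\label{eq:key}
g^\top Q(g+2\beta\eta)\ge2D\beta\,g^\top\eta-(D-1)^2\beta^2\norm{\eta}^2.
\end{equation}
\end{lemma}

\begin{proof}
The matrix $P\doteq Q^{1/2}-DQ^{-1/2}$ has norm at most $D-1$. The left-hand side of~\eqref{eq:key} equals $2D\beta\,g^\top\eta+\norm{Q^{1/2}g+\beta P\eta}^2-\beta^2\norm{P\eta}^2$.
\end{proof}

\begin{theorem}[Upper bound]\label{th:upper}
Let Assumptions~\ref{ass:coord}--\ref{ass:dist} hold and let $\gamma\in[0,1]$. Every solution of~\eqref{eq:zd} with $E(\eta(0))\le E$ satisfies
\begin{equation}\label{eq:upper}
\norm{\eta(t)-\etastar}\le\Gamma_\gamma(E,D)\,e^{-\gamma\uq\rho_\eta t}\norm{\eta(0)-\etastar},\qquad t\ge0.
\end{equation}
\end{theorem}

\begin{proof}
After a translation and a rescaling of $\tf$, $Q$, and time, we may take $\etastar=0$, $\tf(0)=0$, and $\uq=\rho_\eta=1$. Consider a nonzero solution, and set $r=\norm{\eta}$, $g=\nabla\tf(\eta)$, and $u=E(\eta)=2\tf(\eta)/r^2$. Strong convexity gives $2g^\top\eta\ge(u+1)r^2$. Furthermore,
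\[
\frac{\dot r}r=-\frac{\eta^\top Qg}{r^2},\qquad \dot u=-\frac{2g^\top Qg}{r^2}-2u\frac{\dot r}r.
\]
Consider the Lyapunov function $W=r\,\Gamma_\gamma(u,D)$. By~\eqref{eq:key} and~\eqref{eq:beta},
\[
\frac{\dot W}W=\frac{\dot r}r+\frac{\dot u}{2(u+2\beta)}
=-\frac{g^\top Q(g+2\beta\eta)}{(u+2\beta)r^2}
\le-\frac{D(u+1)\beta-(D-1)^2\beta^2}{u+2\beta}=-\gamma.
\]
The claim follows from $r\le W$ and $W(0)\le\Gamma_\gamma(E,D)r(0)$.
\end{proof}

\begin{remark}\label{rem:log}
Choosing $\beta$ so that the right-hand side of~\eqref{eq:key} vanishes gives a bound that needs only convexity. Let $r=\norm{\eta-\etastar}$ and $\Delta=\tf(\eta)-\tf(\etastar)>0$. Since $\nabla\tf(\eta)^\top(\eta-\etastar)\ge\Delta$, we obtain
\begin{equation}\label{eq:log}
\frac{d}{dt}\ln r\le-k\frac{d}{dt}\ln\Delta,\qquad k\doteq\frac{(D-1)^2}{4D}=\frac{\alpha}{1-2\alpha}.
\end{equation}
This holds at any instant at which $\dot\eta=-Q\nabla\tf(\eta)$ for some $Q\succ0$ with condition number at most $D^2$.
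\end{remark}

\section{Construction of worst-case problems}\label{sec:LB}
We call a problem \emph{$D$-flat} if $x=(y,\xi)\in\R^m\times\R^d$ and
\begin{equation}\label{eq:flat}
h(x)=y,\qquad q(x)=q_0(\xi),\qquad f(x)=\tf(q_0(\xi)),
\end{equation}
where $\tf$ is smooth and $1$-strongly convex, and $q_0$ is a smooth diffeomorphism of $\R^d$ whose Jacobian has all singular values in $[1,D]$. Such a problem satisfies Assumptions~\ref{ass:coord}--\ref{ass:dist} with $\um=\uq=\rho_\eta=1$. Along the plant~\eqref{eq:plant}, the variable $\eta$ obeys~\eqref{eq:zd} for every input $\lambda$.

Equality in the proof of Theorem~\ref{th:upper} prescribes the gradient at each point of a trajectory. The difficulty is to make these gradients belong to a single convex function. We achieve this by letting the trajectory turn continually into new directions. Set $N=d-1$ and define $v(\tau)\in\R^d$ by
\[
v_j(\tau)=\binom Nj^{1/2}\cos^{N-j}\Bigl(\frac\tau{\sqrt N}\Bigr)\sin^j\Bigl(\frac\tau{\sqrt N}\Bigr),\qquad j=0,\dots,N.
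\]
The binomial theorem gives $v(\sigma)^\top v(\tau)=R(\tau-\sigma)$, where $R(\ell)=\cos^N(\ell/\sqrt N)$. Since $R''(0)=-1$ and $R^{(4)}(0)=3-2/N$, the vectors $v$ and $v'$ are orthonormal, $v+v''$ is orthogonal to both, and $\norm{v+v''}\le\sqrt2$.

\begin{lemma}[Convex interpolation]\label{lem:interp}
Let $T<\frac\pi2\sqrt N$, and let $\psi:[0,T]\to(0,\infty)$ be smooth, convex, and nonincreasing. Define
\[
p\doteq\psi v+\psi'v',\qquad\mathcal K\doteq\operatorname{conv}\bigl(\{0\}\cup p([0,T])\bigr).
\]
For each $\tau\in[0,T]$, the linear function $w\mapsto v(\tau)^\top w$ has maximum $\psi(\tau)$ on $\mathcal K$, attained only at $p(\tau)$.
\end{lemma}

\begin{proof}
We have $v(\tau)^\top p(\tau)=\psi(\tau)>0$. For $\ell=\tau-\sigma\ne0$, we have $0<R(\ell)<1$ and
\[
v(\tau)^\top p(\sigma)=\psi(\sigma)R(\ell)-\psi'(\sigma)R'(\ell).
\]
If $\ell>0$, then $-R'(\ell)=\sqrt N\tan(\ell/\sqrt N)R(\ell)\ge\ell R(\ell)$. As $\psi'\le0$ and $\psi$ is convex,
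\[
v(\tau)^\top p(\sigma)\le R(\ell)\bigl(\psi(\sigma)+\ell\psi'(\sigma)\bigr)\le R(\ell)\psi(\tau)<\psi(\tau).
\]
If $\ell<0$, we use $|R'(\ell)|\le|\ell|$, which holds because $|R''(\ell)|=|v'(\sigma)^\top v'(\tau)|\le1$. It gives $v(\tau)^\top p(\sigma)<\psi(\sigma)+\ell\psi'(\sigma)\le\psi(\tau)$.
\end{proof}

The following lemma, proved in the Appendix, turns a prescribed trajectory into an optimization problem.

\begin{lemma}[Realization]\label{lem:real}
Let $d\ge3$, and let $F:\R^d\to\R$ be $1$-strongly convex with minimum $F(0)=0$. Let $\eta:[0,t_1]\to\R^d\setminus\{0\}$ be a smooth curve at whose points $F$ is differentiable. Suppose that $\dot\eta=-Q(t)\nabla F(\eta)$, where $Q(t)$ is smooth and symmetric, with spectrum in $(1,D^2)$. Then there is $c_0>0$ such that, for every $\varepsilon>0$, the curve solves~\eqref{eq:zd} for a $D$-flat problem for which
\[
\norm{\etastar},\qquad|\tf(\etastar)|,\qquad|\tf(\eta(0))-F(\eta(0))|,\qquad\sup_{w\in\R^d}\norm{q_0^{-1}(w)-c_0w}
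\]
are all at most $\varepsilon$. If $\nabla F$ is $\kappa$-Lipschitz, so is $\nabla\tf$.
\end{lemma}

We can now prove the main result.

\begin{theorem}[Exactness]\label{th:exact}
Let $D>1$, $E>1$, $\gamma\in[0,1]$, $m\ge1$, and $d\ge2+\ln^2(2E)$. For every $c<\Gamma_\gamma(E,D)$, there are a $D$-flat problem, a feasible point $x(0)\ne\xstar$ with $E(\eta(0))\le E$, and a time $t_1$ such that, for every input to~\eqref{eq:plant},
\begin{equation}\label{eq:lower}
\norm{\eta(t_1)-\etastar}>ce^{-\gamma t_1}\norm{\eta(0)-\etastar},\qquad
\norm{x(t_1)-\xstar}>ce^{-\gamma t_1}\norm{x(0)-\xstar}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the scalar dynamics.} With the notation~\eqref{eq:aBS}, define, for $u>1$,
\[
\nu\doteq a\bigl((D-1)s-D\bigr),\qquad b\doteq a\sqrt{(s-1)(s+D)/D}>0.
\]
These are smooth functions of $u$. From~\eqref{eq:aBS} and~\eqref{eq:beta},
\begin{equation}\label{eq:ident}
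\nu+\gamma=(D-1)aS>0,\qquad Db^2-a\nu=a^2s^2=2\beta\nu+\gamma(u+2\beta).
\end{equation}
Fix $1<E_1<E_0<E$. Starting from $(r,\tau,u)=(1,0,E_0)$, solve
\begin{equation}\label{eq:ode}
\dot r=\nu r,\qquad\dot\tau=Db,\qquad\dot u=-2(u+2\beta)(\nu+\gamma)
\end{equation}
until the finite time $t_1$ at which $u=E_1$. Since $\frac{d}{dt}\ln(re^{\gamma t})=-\dot u/(2(u+2\beta))$,
\begin{equation}\label{eq:gain}
r(t_1)e^{\gamma t_1}=\Gamma_\gamma(E_0,D)/\Gamma_\gamma(E_1,D).
\end{equation}
To bound $T\doteq\tau(t_1)$, note that $(D-1)(u+2\beta)\ge a(D-1+2s)\ge a\sqrt{D(s+D)}$. Together with~\eqref{eq:Sbounds}, this gives
\[
-\frac{d\tau}{du}=\frac{\sqrt{D(s-1)(s+D)}}{2(D-1)(u+2\beta)S}
\le\frac{\sqrt{s-1}}{2aS}\le\frac1{\sqrt{2a(a-1)}}=\frac{\sqrt2}{\sqrt{u^2-1}}.
\]
Therefore $T\le\sqrt2\ln(2E)<\frac\pi2\sqrt N$.

\emph{Step 2: the objective.} Regard $\psi\doteq r(a-1)>0$ as a function of $\tau$. By~\eqref{eq:ident} and~\eqref{eq:ode},
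\[
\dot\psi/r=(a-1)\nu-(u+2\beta)(\nu+\gamma)=-a\nu-a^2s^2=-Db^2,
\]
so $\psi'=-rb<0$. By Lemma~\ref{lem:Gamma}, $b/a$ is nondecreasing in $u$, hence nonincreasing in time. Since $u+2\beta\ge a$,
\[
\frac{d}{dt}\ln(rb)\le\nu+\frac{\dot a}a=\nu-\frac{u+2\beta}a(\nu+\gamma)\le-\gamma\le0.
\]
Thus $\psi$ is convex, and Lemma~\ref{lem:interp} applies. Define
\[
F(\eta)\doteq\tfrac12\norm{\eta}^2+\max_{w\in\mathcal K}\eta^\top w,\qquad\eta(t)\doteq r(t)\,v(\tau(t)).
\]
The function $F$ is $1$-strongly convex, and its minimum is $F(0)=0$ because $0\in\mathcal K$. Along the curve the maximizer $w$ is unique, so $F$ is differentiable there, and
\begin{equation}\label{eq:along}
F(\eta)=\tfrac12ur^2,\qquad\nabla F(\eta)=\eta+p=r(av-bv'),\qquad\dot\eta=r(\nu v+Dbv').
\end{equation}

\emph{Step 3: the metric.} Let $Q(t)\doteq I+ww^\top$, where now
\[
w\doteq\sqrt{(D-1)/s}\,\Bigl(\sqrt{D(s-1)}\,v+\sqrt{s+D}\,v'\Bigr).
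\]
Then $\norm{w}^2=D^2-1$, so $I\preceq Q\preceq D^2I$. Direct multiplication gives
\[
ww^\top(av-bv')=-(D-1)\bigl(a(s-1)v+bv'\bigr).
\]
Hence~\eqref{eq:along} yields $\dot\eta=-Q\nabla F(\eta)$.

\emph{Step 4: the optimization problem.} Carry out Steps 1--3 with a slightly smaller value of $D$, with $E_0$ close to $E$, and with $E_1$ close to $1$. By continuity, the quantity~\eqref{eq:gain} exceeds $c$. Next, speed up time by a factor slightly larger than $1$. This multiplies $Q$ by the same factor, places its spectrum in $(1,D^2)$, and preserves $\norm{\eta(t_1)}>ce^{-\gamma t_1}\norm{\eta(0)}$. Apply Lemma~\ref{lem:real} and take $x(0)=(0,q_0^{-1}(\eta(0)))$. For small $\varepsilon$, we have $E(\eta(0))\le E$ and the first inequality in~\eqref{eq:lower}. The second follows because $\norm{x-\xstar}\ge\norm{q_0^{-1}(\eta)-q_0^{-1}(\etastar)}$, with equality at $t=0$, and $q_0^{-1}$ is within $\varepsilon$ of a fixed multiple of the identity.
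\end{proof}

Other values of $\uq$ and $\rho_\eta$ are obtained by scaling $q$ and $f$. Hence $\Gamma_\gamma(E,D)$ is the smallest dimension-free constant in~\eqref{eq:upper}, and the case $\gamma=0$ proves~\eqref{eq:peak}. The objectives used above approximate a nonsmooth function. We next show that bounding the condition number, instead of $E$, changes the answer by at most an absolute factor.

\begin{theorem}[Bounded condition number]\label{th:smooth}
Let $D>1$, $\kappa\ge1$, $m\ge1$, and $d\ge2+\ln^2(2\kappa)$. There are a $D$-flat problem with $\kappa$-Lipschitz $\nabla\tf$, a feasible point $x(0)\ne\xstar$, and a time $t_1\ge0$ for which~\eqref{eq:lower} holds, for every input, with $\gamma=0$ and $c=0.1\kappa^\alpha$.
\end{theorem}

\begin{proof}
Let $\mu\doteq(D-1)/(D+1)$ and $\theta\doteq2\arctan\mu<\pi/2$. Then $\alpha=\mu^2/(1+\mu^2)$ and $(1+\sin\theta)/(1-\sin\theta)=D^2$. If $\kappa\le8/\mu^2$, then $\kappa^\alpha\le(8/\alpha)^\alpha<10$, and $t_1=0$ suffices. Assume therefore that $\kappa>8/\mu^2$.

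Define $r(\tau)$ by
\[
\frac{r'}r=\mu-2z-\frac1{\kappa z},\qquad z\doteq\frac{e^{-\tau/\mu}}r,\qquad r(0)=\frac4\mu.
\]
While $2/(\kappa\mu)\le z\le\mu/4$, we have $0\le r'/r\le\mu$ and $-z'/z=1/\mu+r'/r\ge1$. Thus $z$ decreases from $\mu/4$ and reaches $2/(\kappa\mu)$ at some $T\le\ln\kappa<\frac\pi2\sqrt N$. Moreover,
\begin{equation}\label{eq:rgrowth}
\ln\frac{r(T)}{r(0)}\ge\frac1{\mu+1/\mu}\int_{2/(\kappa\mu)}^{\mu/4}\Bigl(\mu-2z-\frac1{\kappa z}\Bigr)\frac{dz}z
\ge\alpha\ln\frac{\kappa\mu^2}{8e}.
\end{equation}
Apply Lemma~\ref{lem:interp} with $\psi=\mu e^{-\tau/\mu}$, so that $p=rz(\mu v-v')$, and set
\[
F(\eta)\doteq\frac\kappa2\norm{\eta}^2-\frac{\kappa-1}2\operatorname{dist}(\eta,\mathcal K)^2,\qquad\eta(\tau)\doteq rv+p.
\]
We have $\nabla F=\mathrm{id}+(\kappa-1)\Pi_{\mathcal K}$, where the projection $\Pi_{\mathcal K}$ is monotone and nonexpansive. Hence $F$ is $1$-strongly convex, $\nabla F$ is $\kappa$-Lipschitz, and the minimum is $F(0)=0$. Lemma~\ref{lem:interp} gives $\Pi_{\mathcal K}(\eta(\tau))=p(\tau)$. With $g=\nabla F(\eta(\tau))$, it follows that
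\begin{equation}\label{eq:dirs}
-\frac g{\kappa zr}=v'-\Bigl(\mu+\frac1{\kappa z}\Bigr)v,\qquad
\frac{\eta'}r=\Bigl(1+z\mu+\frac z\mu\Bigr)v'+\frac{r'}rv-z(v+v'').
\end{equation}
The angle between $-g$ and $v'$ is $\arctan(\mu+1/(\kappa z))$. The angle between $\eta'$ and $v'$ is at most $\arctan(r'/r+\sqrt2z)<\arctan(\mu-1/(\kappa z))$. Since $\arctan$ is concave on $[0,\infty)$, the angle $\vartheta$ between $-g$ and $\eta'$ is smaller than $\theta$.

Let $e_1=\eta'/\norm{\eta'}$ and $e_2=-g/\norm{g}$. The matrix $I+e_1e_1^\top-e_2e_2^\top$ has eigenvalues $1$ and $1\pm\sin\vartheta$, and maps $e_2$ to $(\cos\vartheta)e_1$. Dividing it by $1-\sin\theta$ gives a matrix $Q$ with spectrum in $(1,D^2)$. After a change of parameter, $\dot\eta=-Q\nabla F(\eta)$.

Finally, the endpoint of the curve has norm at least $r(T)$, and its initial point has norm at most $(1+\sqrt2/4)r(0)$. By~\eqref{eq:rgrowth}, $\mu^2\ge\alpha$, and $\alpha\le1/2$, their ratio is at least
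\[
\frac{e^{-1/e}(8e)^{-1/2}}{1+\sqrt2/4}\,\kappa^\alpha>0.109\,\kappa^\alpha.
\]
We conclude with Lemma~\ref{lem:real}, as in the proof of Theorem~\ref{th:exact}.
\end{proof}

\section{Overshoot analysis of FL and PI dynamics}\label{sec:FLPI}
The FL controller selects $\lambda$ so that $\dot y=\mathcal G(y)$. We take $\mathcal G$ smooth and such that $\norm{y(t)}\le c_ge^{-\rho_gt}\norm{y(0)}$, with $c_g\ge1$ and $\rho_g>0$. The PI controller is $\lambda=k_py+k_iz$, $\dot z=y$. Away from the feasible set, we use the regularity conditions of~\cite[Assumptions~4--6]{pirrera}.

\begin{assumption}\label{ass:lip}
The maps $\Phi$, $\Phi^{-1}$, and $\varphi\doteq-H^{-1}J_h\nabla f$ are Lipschitz with constants $L_\Phi$, $L_\Psi$, and $L_2$. The values of $J_q\nabla f$ at $\Phi^{-1}(y,\eta)$ and $\Phi^{-1}(0,\eta)$ differ in norm by at most $L_1\norm{y}$.
\end{assumption}

\begin{theorem}\label{th:flpi}
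Let Assumptions~\ref{ass:coord}--\ref{ass:lip} hold, and write $E=E(q(x(0)))$.
\begin{enumerate}
\item[(i)] For $0<\rho_1<\min\{\uq\rho_\eta,\rho_g\}$, the FL dynamics satisfies
\[
\norm{x(t)-\xstar}\le CE^\alpha e^{-\rho_1t}\norm{x(0)-\xstar}.
\]
\item[(ii)] There is $k_p^\star$, depending only on the constants in the assumptions, such that, for $k_p\ge k_p^\star$ and $0<k_i\le\um k_p^2/2$, the PI dynamics satisfies
\[
\norm{(x(t)-\xstar,\lambda(t)-\lstar)}\le CE^\alpha e^{-\rho_\pi t}\norm{(x(0)-\xstar,\lambda(0)-\lstar)}.
\]
\end{enumerate}
Here $C$ and $\rho_\pi>0$ depend only on the constants in the assumptions and on $(c_g,\rho_g,\rho_1)$ or $(k_p,k_i)$, respectively. With such constants, both statements become false if $\alpha$ is replaced by a smaller exponent.
\end{theorem}

\begin{proof}
Every $D$-flat problem satisfies Assumption~\ref{ass:lip} with $L_\Phi=D$, $L_\Psi=1$, and arbitrary $L_1,L_2>0$. It also has $\lstar=0$. The last claim therefore follows from Theorem~\ref{th:exact} with $\gamma=0$ and from~\eqref{eq:Gbounds}, taking $z(0)=0$ for PI.

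For the upper bounds, let $\etastar=0$, $r=\norm{\eta}$, $g=\nabla\tf(\eta)$, and $V_1=(\tf(\eta)-\tf(0))/\rho_\eta$. Then
\begin{equation}\label{eq:basic}
\dot\eta=-Qg+\delta,\quad\norm{\delta}\le L_1\norm{y},\qquad
r^2\le2V_1,\quad\norm{g}^2\ge2\rho_\eta^2V_1,\quad r\norm{g}\ge\rho_\eta V_1.
\end{equation}
For FL, set $\zeta=y$. For PI, set $\zeta=(y,w)$ with $w=k_iz-\lstar$, and put $c_g=1$. In the latter case,
\begin{equation}\label{eq:zeta}
\dot y=-H(k_py+w)+\varrho,\qquad\dot w=k_iy,
\end{equation}
where $\varrho=H(\varphi(x)-\varphi(\xstar))$ satisfies $\norm{\varrho}\le L_r\norm{(y,\eta)}$ with $L_r=L_\Phi^2L_2L_\Psi$. The symbol $C$ below denotes constants of the kind in the statement.

\emph{Step 1: the initial transient.} Let $M=E^\alpha\norm{(\eta(0),\zeta(0))}$, which we may assume positive, and let $G\ge1$ be a large constant. In this step, $C$ does not depend on $G$. Let $[0,t_0)$ be the maximal, possibly empty, initial interval on which $V_1>G^2M^2$ and $\norm{\zeta}<2c_gM$. On this interval,
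\[
\epsilon\doteq\frac{\norm{\delta}}{\uq\norm{g}}\le\frac{CM}{\sqrt{V_1}}\le\frac CG\le\frac12.
\]
The vector $\delta$ is the image of $g$ under a symmetric matrix of norm $\uq\epsilon$, namely a multiple of a reflection. Hence $\dot\eta=-\hat Qg$, where $\hat Q$ is symmetric with spectrum in $\uq[1-\epsilon,D^2+\epsilon]$. In particular, $V_1$ decreases, and~\eqref{eq:log} holds with $k$ replaced by $k+C\epsilon$. The accumulated error is small, because
\[
\int\epsilon\,|d\ln V_1|\le CM\int_{G^2M^2}^\infty V^{-3/2}\,dV=\frac{2C}G.
\]
For large $G$, using $V_1(0)\le Er(0)^2$ and $k=\alpha(1+2k)$, we obtain
\[
rV_1^k\le2r(0)V_1(0)^k\le2M^{1+2k}.
\]
Thus $r\le2M$ on $[0,t_0)$. By~\eqref{eq:basic}, $\dot V_1\le-\uq\rho_\eta V_1^2/(8M^2)$ there, so $t_0\le8/(\uq\rho_\eta G^2)$.

For FL, $\norm{\zeta}\le c_gM$ at all times. For PI, \eqref{eq:zeta} gives $\norm{\zeta}\le M+CMt_0\le3M/2$ on $[0,t_0]$ if $G$ is large. Fix such a $G$. The interval can then end only because $V_1(t_0)\le G^2M^2$.

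\emph{Step 2: exponential decay.} For $\sigma\in(0,1)$, Young's inequality and~\eqref{eq:basic} give
\begin{equation}\label{eq:V1}
\dot V_1\le-2(1-\sigma)\uq\rho_\eta V_1+\frac{L_1^2}{4\sigma\uq\rho_\eta}\norm{y}^2.
\end{equation}
For FL, choose $\sigma$ with $(1-\sigma)\uq\rho_\eta>\rho_1$. Integrating from $t_0$ yields $V_1(t)\le CM^2e^{-2\rho_1t}$.

For PI, we use the quadratic form from the proof of~\cite[Theorem~3]{pirrera},
\[
V_2=\norm{y}^2+\frac2{k_p}y^\top w+\frac{2\um}{k_i}\norm{w}^2,
\]
which is positive definite for the stated gains. With $\Sigma=k_p^2\norm{y}^2+\norm{w}^2$,
\begin{align*}
\dot V_2&=\frac2{k_p}(k_py+w)^\top\dot y+\frac{2k_i}{k_p}\norm{y}^2+4\um\,y^\top w\\
&\le-\frac{\um}{k_p}\Sigma+\frac{2\sqrt{2\Sigma}}{k_p}\norm{\varrho}
\le-\frac{\um}{2k_p}\Sigma+\frac{4L_r^2}{\um k_p}\bigl(\norm{y}^2+2V_1\bigr).
\end{align*}
Add~\eqref{eq:V1} with $\sigma=1/2$. For large $k_p$, the positive terms are absorbed, and $V_1+V_2$ decays at some rate $2\rho_\pi>0$ from its value at $t_0$, which is at most $CM^2$. In both cases, Step~1 covers the bounded interval $[0,t_0]$, and the Lipschitz bounds on $\Phi$ and $\Phi^{-1}$ transfer the estimates to the original variables.
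\end{proof}

\section{Further comments}\label{sec:FC}
The Euclidean gradient flow of a convex function has objective gap $O(\norm{\eta(0)-\etastar}^2/t)$ in every dimension. One might expect the same of~\eqref{eq:zd} when strong convexity is weakened to convexity. The overshoot prevents this for every $D>1$.

\begin{proposition}[Convex objectives]\label{prop:cvx}
Let Assumptions~\ref{ass:coord} and~\ref{ass:dist} hold. Let $\tf$ be convex, with a minimizer $\etastar$ and an $L$-Lipschitz gradient. Then the solutions of~\eqref{eq:zd} satisfy
\begin{equation}\label{eq:cvx}
\tf(\eta(t))-\tf(\etastar)\le L\norm{\eta(0)-\etastar}^2\,(\uq Lt)^{-2D/(D^2+1)}.
\end{equation}
For each value of $\uq Lt\ge1$, a $D$-flat problem of suitable dimension attains this bound up to a factor depending only on $D$.
\end{proposition}

\begin{proof}
Normalize $\uq=1$, use the notation of Remark~\ref{rem:log}, and let $\omega=2D/(D^2+1)=1-2\alpha=1/(1+2k)$. By~\eqref{eq:log}, $r\le r(0)(\Delta(0)/\Delta)^k$ while $\Delta>0$. Substituting this into $\dot\Delta\le-\Delta^2/r^2$ and integrating gives
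\[
\Delta(t)\le\Delta(0)\Bigl(1+\frac{\Delta(0)\,t}{\omega r(0)^2}\Bigr)^{-\omega}\le\Delta(0)^{1-\omega}\bigl(r(0)^2/t\bigr)^\omega.
\]
Since $\Delta(0)\le Lr(0)^2$, this proves~\eqref{eq:cvx}.

For the lower bound, take the problem of Theorem~\ref{th:smooth} with $L=\kappa\ge16/\mu^2$. On the last part of its curve, $z$ decreases from $4/(\kappa\mu)$ to $2/(\kappa\mu)$. There, \eqref{eq:dirs} gives $\dot\tau\le D^2\norm{g}/r\le7D^2/\mu$, while $-z'/z\le2/\mu$. Hence $t_1\ge t_D\doteq\mu^2\ln2/(14D^2)$. For $t\le t_D$, monotonicity of $\Delta$ and strong convexity give
\[
\Delta(t)\ge\tfrac12\norm{\eta(t_1)-\etastar}^2\ge\tfrac1{200}L\norm{\eta(0)-\etastar}^2\kappa^{-\omega}.
\]
Given a target value $\Lambda\ge1$ of $Lt$, choose $\kappa=\max\{16/\mu^2,\Lambda/t_D\}$ and $t=\Lambda/\kappa$.
\end{proof}

Two restrictions delimit the lower bounds. First, the dimension of the examples grows with $E$ or $\kappa$. They exclude uniform dimension-free constants in~\cite[Theorems~2 and~3]{pirrera}, but do not contradict those statements, whose constants may depend on the problem. We make no claim of sharpness as $E\to\infty$ in a fixed dimension. Second, $\kappa$ and $L$ refer to the reduced objective $\tf$. As in the assumptions of~\cite{pirrera}, no bound is prescribed on the second derivatives of $q$.

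\section{Illustrative Examples}\label{sec:EX}
We first write out the construction of Theorem~\ref{th:exact} for $D=3$ and $\gamma=0$, in the limit $E_0=E$, $E_1=1$. Here $s=3$, $r=e^{\tau/2}$, and $\psi=\frac{5E+3}{10}e^{-2\tau}-\frac45e^{\tau/2}$. In the moving frame $(v,v')$,
\[
\eta=r\begin{bmatrix}1\\0\end{bmatrix},\qquad
\nabla F=ar\begin{bmatrix}1\\-2\end{bmatrix},\qquad
Q=\begin{bmatrix}5&4\\4&5\end{bmatrix},\qquad
\dot\eta=ar\begin{bmatrix}3\\6\end{bmatrix}.
\]
The left-hand side of~\eqref{eq:false} equals $-3ar^2<0$ along the whole curve. When $\psi$ reaches zero, the distance to the optimizer has grown by the factor $((5E+3)/8)^{1/5}$, in agreement with~\eqref{eq:peak}. For $E=10^5$, this is about $9.1$, whereas Result~\ref{res:PL} gives about $316$.

The second example shows that~\cite[Theorem~1]{pirrera}, which asserts a finite overshoot constant for~\eqref{eq:zd} under Assumptions~\ref{ass:coord} and~\ref{ass:cvx} alone, needs a further hypothesis. In~\eqref{eq:flat}, take
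\[
q_0(\xi)=(\sinh\xi_1,\xi_2),\qquad\tf(\eta)=\tfrac12\norm{\eta}^2+Z,\qquad Z\doteq e^{\eta_2^2-\eta_1}.
\]
The function $\tf$ is $1$-strongly convex, and $Q=\operatorname{diag}(1+\eta_1^2,1)\succeq I$ is unbounded. The zero dynamics is
\[
\dot\eta_1=(1+\eta_1^2)(Z-\eta_1),\qquad\dot\eta_2=-(1+2Z)\eta_2.
\]
Start from $(0,A)$ with $A>0$. While $Z>1+2\eta_1$, we have $4(Z-\eta_1)>1+2Z$. Thus $4\arctan\eta_1+\ln\eta_2$ increases, and $\eta_2\ge Ae^{-2\pi}$. Since $\dot\eta_2\le-\eta_2$, this phase ends in finite time. At that time, $Z=1+2\eta_1\le e^{2\eta_1}$, so $3\eta_1\ge\eta_2^2\ge A^2e^{-4\pi}$. An initial distance of order $A$ therefore grows to at least order $A^2$, and no constant works for all initial conditions.

\section{Conclusion}\label{sec:CON}
For objectives that are strongly convex in coordinates of distortion at most $D$, we have determined the exact dimension-free trade-off between rate and overshoot of the zero dynamics. The overshoot grows with exponent $(D-1)^2/(2D^2+2)$ in the normalized initial gap or in the condition number. No multiplier controller lowers this exponent. Under Lipschitz conditions, FL and suitably tuned PI controllers attain it. The exact numerical constant under a bound on the condition number remains undetermined.

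\appendix
\section{Realization of a prescribed trajectory}
This appendix proves Lemma~\ref{lem:real}. We first show that a small increase of the metric along an arc can be produced by a diffeomorphism close to the identity.

\begin{lemma}[One step]\label{lem:step}
For $d\ge3$, there are $C_0,\delta_0>0$ with the following property. Let $c(\sigma)$ be a smooth, compact, embedded arc in $\R^d$, and let $U$ be a neighborhood of it. Let $A(\sigma)$ be smooth and symmetric, with $I\prec A\preceq(1+\delta^2)I$ and $0<\delta\le\delta_0$. Then there is a smooth diffeomorphism $\Theta$ of $\R^d$, equal to the identity outside $U$, such that
\[
\norm{J_\Theta-I}\le C_0\delta\ \text{ on }\R^d,\qquad J_\Theta^\top J_\Theta=A(\sigma)\ \text{ at }c(\sigma).
\]
Moreover, $\sup\norm{\Theta-\mathrm{id}}$ can be made arbitrarily small.
\end{lemma}

\begin{proof}
Parametrize $c$ by arc length, starting at $\sigma=0$. Extend $c$ and $A$ slightly beyond the endpoints, keeping $c$ embedded and $I\prec A\preceq(1+4\delta^2)I$. Choose smooth orthonormal fields $n_1,n_2$ normal to $c$. For a large frequency $\Omega$, define
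\[
P(\sigma)\doteq\int_0^\sigma\sqrt{c'^\top Ac'-1}\,\bigl(n_1\cos\Omega\varsigma+n_2\sin\Omega\varsigma\bigr)\,d\varsigma.
\]
Then $\norm{P'}\le2\delta$ and $\norm{c'+P'}=\norm{A^{1/2}c'}$, and integration by parts gives $P=O(1/\Omega)$. Let $\mathcal R(\sigma)$ be the rotation that takes $A^{1/2}c'$ to $c'+P'$ and fixes the orthogonal complement of their span. Both vectors are within $O(\delta)$ of $c'$, so $\mathcal R$ is smooth. The matrix $X\doteq\mathcal RA^{1/2}$ satisfies
\[
X^\top X=A,\qquad Xc'=c'+P',\qquad\norm{X-I}\le C_1\delta,
\]
with an absolute constant $C_1$.

In a thin tube around the extended arc, write $x=c(\sigma)+w$ with $w\perp c'(\sigma)$. Take the tube so thin that $\norm{\nabla\sigma}\le2$ and $\norm{J_w}\le3$. Let $\chi:\R^d\to[0,1]$ be smooth, equal to $1$ near the original arc, and compactly supported in the intersection of the tube with $U$. Let $\chi_0$ be a fixed smooth function that equals $1$ near $0$ and vanishes on $[1,\infty)$. For $\ell>0$, set
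\[
\Theta(x)\doteq x+\chi(x)\Bigl[P(\sigma)+\chi_0(\norm{w}/\ell)\bigl(X(\sigma)-I\bigr)w\Bigr].
\]
On the original arc, $J_\Theta$ agrees with $X$ on tangent and on normal vectors, so $J_\Theta=X$. Everywhere,
\[
\norm{J_\Theta-I}\le C_2\delta+O(1/\Omega+\Omega\ell),\qquad\norm{\Theta-\mathrm{id}}=O(1/\Omega+\ell),
\]
where $C_2$ is absolute and the implied constants do not depend on $\Omega\ge1$ or $\ell$. Choose $\Omega$ large and then $\ell$ small, and put $C_0=C_2+1$. If $C_0\delta_0<1$, then $\Theta-\mathrm{id}$ is a contraction, so $\Theta$ is a diffeomorphism.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
The curve is embedded, because $\frac{d}{dt}F(\eta(t))<0$.

\emph{The objective.} Let $\tf$ be the convolution of $F$ with a smooth probability density supported in a small ball around $0$. Convolution preserves $1$-strong convexity and any Lipschitz bound on the gradient. As the ball shrinks, $\tf\to F$ locally uniformly, so $\etastar\to0$ and $\tf(\etastar)\to0$. Moreover, $\nabla\tf$ is an average of nearby subgradients of $F$. The subdifferential of $F$ is upper semicontinuous and is a singleton along the compact curve. Hence $g\doteq\nabla\tf(\eta(t))$ converges to $\nabla F(\eta(t))\ne0$ uniformly in $t$, and the residual $\varrho\doteq-\dot\eta-Qg$ tends to zero uniformly. Replace $Q$ by
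\[
Q+\frac{\varrho g^\top+g\varrho^\top}{\norm{g}^2}-\frac{\varrho^\top g}{\norm{g}^4}\,gg^\top.
\]
For a small enough ball, the new matrix is smooth and symmetric, has spectrum in $(1,D^2)$, and satisfies $\dot\eta=-Q\nabla\tf(\eta)$ exactly.

\emph{The coordinates.} Choose $c_0>1/D$ so close to $1/D$ that $c_0^2I\prec Q(t)^{-1}$ for all $t$ and all sufficiently small balls. For an integer $M$, define
\[
G_j(t)\doteq\Bigl(1-\frac jM\Bigr)c_0^2I+\frac jMQ(t)^{-1},\qquad j=0,\dots,M.
\]
The spectra of all $G_j^{1/2}$ lie in the interior of a compact interval $\mathcal I\subset(1/D,1)$ that does not depend on $M$. Choose $M$ so large that $\delta\doteq D/\sqrt M\le\delta_0$ and $(1\pm C_0\delta)\mathcal I\subset(1/D,1)$.

We construct diffeomorphisms $\Psi_j$ whose Jacobians have singular values in $(1/D,1)$ everywhere and satisfy $J_{\Psi_j}^\top J_{\Psi_j}=G_j$ along the curve. Start with $\Psi_0=c_0\,\mathrm{id}$. Given $\Psi_j$, consider the arc $\Psi_j\circ\eta$ and the matrices
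\[
A\doteq J_{\Psi_j}^{-\top}G_{j+1}J_{\Psi_j}^{-1}.
\]
Since $0\prec G_{j+1}-G_j\preceq I/M$, we have $I\prec A\preceq(1+\delta^2)I$. Choose a neighborhood $U$ of this arc such that the singular values of $J_{\Psi_j}$ lie in $\mathcal I$ on $\Psi_j^{-1}(U)$. With $\Theta$ from Lemma~\ref{lem:step}, the map $\Psi_{j+1}\doteq\Theta\circ\Psi_j$ has both required properties. We may also require $\sup\norm{\Psi_{j+1}-\Psi_j}\le\varepsilon/M$.

Finally, set $q_0\doteq\Psi_M^{-1}$. Its Jacobian has singular values in $(1,D)$, and $J_{q_0}J_{q_0}^\top=G_M^{-1}=Q(t)$ at the point $q_0^{-1}(\eta(t))$. The curve therefore solves~\eqref{eq:zd} for the $D$-flat problem defined by $\tf$ and $q_0$.
\end{proof}

\end{document}
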